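# Orthogonality Transfers: Gaussian Universality and the True Error of Orthogonal Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Ridge Regression (KRR) with random features is a building block of many learning systems, including the initialization of Predictive State Recurrent Neural Networks. Orthogonal Random Features (ORFs) often perform better in this role than independent features. However, existing guarantees for general datasets compare only upper bounds on the two errors. In this paper we compare the errors themselves. We prove that the extreme eigenvalues of any bounded matrix-valued function, summed over an orthogonal ensemble, behave like those of a Gaussian matrix with the same covariance. No smoothness is required, and the ensemble may be a single orthogonal block. It follows that, for every dataset, radial kernel, ridge parameter and confidence level of at least 3/4, the spectral approximation error of ORFs in dimension $n$ is at most $\sqrt{1+3/(n+1)}+\varepsilon$ times that of independent features, plus a term of order $1/m$, up to logarithms, in the number $m$ of features. The same comparison holds for the empirical risk of KRR. We also determine the gain: orthogonality removes the part of the error that is quadratic in the feature directions. The proof rests on a new sparse cubature rule, which imitates an independent sample by rotating only a few vectors of a random basis.

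## 1 Introduction

Random features (Rahimi & Recht, 2007) make kernel methods practical by replacing a kernel with an average over $m$ random frequencies. Orthogonal Random Features (Yu et al., 2016) draw these frequencies in orthogonal blocks, which often lowers the variance of each kernel value.

Choromanski, Downey & Boots (2018) asked whether this advantage survives inside a learning algorithm. Their motivation was the Predictive State Recurrent Neural Network (Downey et al., 2017), which is initialized by a sequence of kernel ridge regressions. They observed large savings in the number of features. For blocks of fixed length in sufficiently high dimension, they proved that ORFs satisfy a smaller upper bound on the probability of a poor spectral approximation, and hence of a large risk.

A smaller upper bound does not imply a smaller error. Two obstacles stand in the way of a direct comparison. First, the spectral error depends on the joint law of all entries of the kernel matrix. Second, an orthonormal basis is rigid: it has no vector that can be resampled independently of the others.

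In this work we overcome both obstacles. We show that the spectral error of ORFs follows an explicit Gaussian model (Theorem 1). We deduce that, to leading order and up to a factor $1+O(1/n)$, ORFs are at least as accurate as independent features on every dataset, both in spectral error (Theorem 2) and in risk (Theorem 3). We then compute the gain (Theorem 4 and Proposition 1). All theorems are non-asymptotic and allow arbitrary block lengths.

## 2 Related Work

The variance of pointwise ORF estimators was studied by Yu et al. (2016), Choromanski et al. (2018) and Demni & Kadri (2023). The closest work to ours is that of Choromanski, Downey & Boots (2018) and its extension by Lin et al. (2020), who used negative dependence to cover all radial kernels and obtain uniform convergence. Both derive their regression guarantees from entrywise bounds. Reid et al. (2024) stress that pointwise variance reduction alone does not guarantee a downstream gain. Gerace et al. (2020) and Dhifallah & Lu (2020) compute asymptotic errors with orthogonal weights for Gaussian data.

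For independent summands, Gaussian universality of the spectrum is due to Brailovskaya & van Handel (2024). That theory treats a whole orthogonal block as one summand and cannot see inside it. Huang & Tropp (2021) prove matrix concentration on the orthogonal group through gradient bounds. Chatterjee & Meckes (2008) prove normal approximation for linear functions of a Haar matrix.

Our proof borrows several ideas. Gaussian interpolation of a smoothed maximum follows Chernozhukov et al. (2013) and Brailovskaya & van Handel (2024). The use of Stahl's theorem to compare random matrices comes from Tropp (2025). Controlling a polynomial in $1/k$ by Markov's inequality is the polynomial method, as used by Chen et al. (2024). The new ingredient is the cubature rule of Lemma 2 and the decoupling it provides.

## 3 Kernel Ridge Regression with Random Features

Fix points $x_1,\dots,x_N\in\mathbb R^n$, with $n\ge2$, and a radial kernel $\mathbb E_{w\sim\mu}\cos(w^\top(x-y))$, where $\mu$ is any rotation-invariant probability measure. The matrix $K_w=[\cos(w^\top(x_a-x_b))]_{a,b}$ is positive semidefinite with trace $N$. The exact and approximate kernel matrices are $K=\mathbb EK_w$ and $\widehat K=\frac1m\sum_iK_{w_i}$.

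For a ridge parameter $\lambda>0$, put $K_\lambda=K+\lambda NI$ and
$$Z(w)=K_\lambda^{-1/2}K_wK_\lambda^{-1/2},\qquad X=\frac1m\sum_{i=1}^m\big(Z(w_i)-\mathbb EZ\big),\qquad W=\lambda NK_\lambda^{-1}=I-\mathbb EZ .$$
The *spectral error* $\Delta=\|X\|$ is the smallest number with
$$(1-\Delta)K_\lambda\preceq\widehat K+\lambda NI\preceq(1+\Delta)K_\lambda .$$
Following Avron et al. (2017), we use the effective dimension and the maximal leverage,
$$s=\mathbb E\operatorname{tr}Z(w),\qquad L=\sup_w\operatorname{tr}Z(w)\le1/\lambda .$$
For independent features, the standard bound on $\Delta$ is $\sqrt{L/m}$, up to a logarithm.

Labels are $y=f+\nu$, where $f\in\mathbb R^N$ lists the values of the target and $\nu\sim\mathcal N(0,\sigma^2I)$. With $\widehat W=\lambda N(\widehat K+\lambda NI)^{-1}$, the fitted values are $(I-\widehat W)y$. Their empirical risk, averaged over the noise, is
$$\mathcal R=\tfrac1N\|\widehat Wf\|^2+\tfrac{\sigma^2}N\|I-\widehat W\|_F^2 .$$
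We write $\mathcal R_0$ for the risk of exact KRR. Up to the added 1, the quantity $\bar{\mathcal R}=\frac1N\big(f^\top Wf+\sigma^2(s+1)\big)$ is the usual upper bound on $\mathcal R_0$.

Throughout, $C$ denotes absolute constants, and $a=b\pm c$ means $|a-b|\le c$.

## 4 Orthogonal Random Features

Write $w\sim\mu$ as $w=ru$, where $u$ is uniform on the unit sphere and the radius $r$ is independent of $u$. A *block* of length $l\le n$ consists of $r_1Ue_1,\dots,r_lUe_l$, where $U$ is a Haar orthogonal matrix and the radii are independent. An *orthogonal ensemble* is a union of independent blocks whose lengths $l_1,l_2,\dots$ sum to $m$. Set
$$\theta=\frac{\sum_bl_b(l_b-1)}{m(n-1)}\in[0,1],\qquad \kappa=\sqrt{1+\frac3{n+1}} .$$
Independent features have $\theta=0$ and full blocks have $\theta=1$. The subscripts "ort" and "iid" refer to an arbitrary orthogonal ensemble and to independent features, with the same $m$.

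Let $\Pi$ be the orthogonal projection in $L^2$ onto the functions $u^\top Bu$ with $\operatorname{tr}B=0$. It acts entrywise on matrices. The next computation is classical; see Goldstein et al. (2017).

**Lemma 1.** *For every square-integrable real function $h$,*
$$\frac1m\operatorname{Var}\sum_ih(w_i)=\operatorname{Var}h-\theta\|\Pi h\|_2^2\pm\frac{3\theta}{n+1}\big(\operatorname{Var}h-\|\Pi h\|_2^2\big).$$
*In particular, the left side is at most $\kappa^2\operatorname{Var}h$.*

*Proof.* Let $h_j$ be the degree-$j$ spherical harmonic component of $\mathbb E_rh(ru)$, so that $h_2=\Pi h$. Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. By the Funk–Hecke formula, two terms in one block have covariance $\sum_{j\ge1}P_j(0)\|h_j\|_2^2$. There are $\theta m(n-1)$ ordered pairs of such terms. Finally, $P_2(0)=-1/(n-1)$, and $|P_j(0)|\le P_4(0)=3/(n^2-1)$ for all other $j\ge1$. ∎

## 5 The Theory of the True Error

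For a real random variable $\xi$, let
$$Q_p(\xi)=\inf\{a:\mathbb P[\xi>a]\le p\}.$$
This is the best possible bound on $\xi$ at failure probability $p$. For $p,\varepsilon\in(0,\frac12]$, put $\ell=\log\frac{Nm}{p\varepsilon}$.

**Theorem 1 (Gaussian universality).** *Let $A$ be a measurable function with values in the real symmetric $N\times N$ matrices, such that $\mathbb EA(w)=0$ and $\|A(w)\|\le R$. Put $v^2=m\|\mathbb EA(w)^2\|$. Let $S=\sum_iA(w_i)$ for any orthogonal ensemble, and let $G$ be the centered Gaussian matrix whose entries have the same covariances as those of $S$. Then for every fixed symmetric $H$ and all $p,\varepsilon\in(0,\frac12]$,*
$$\big|Q_p(\lambda_{\max}(H+S))-Q_p(\lambda_{\max}(H+G))\big|\le\varepsilon v+C\varepsilon^{-3}\ell^{11}R .$$

Taking $A\oplus(-A)$ gives the same statement for $\|S\|$ and $\|G\|$. The error does not depend on $n$ or on the block lengths.

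Lemma 1 gives $\|\mathbb EG^2\|\le2v^2$. The Gaussian bound $\mathbb P[\|G\|>t]\le2Ne^{-t^2/(2\|\mathbb EG^2\|)}$ (Tropp, 2015) then yields
$$Q_p(\|S\|)\le C\big(v\sqrt\ell+\ell^{11}R\big).\tag{1}$$

### 5.1 Orthogonal versus independent features on every dataset

Our main application compares the two spectral errors directly.

**Theorem 2 (spectral approximation).** *For every dataset, radial kernel, $\lambda>0$ and orthogonal ensemble, and all $p\le\frac14$ and $\varepsilon\le\frac12$,*
$$Q_p(\Delta_{\rm ort})\le(\kappa+\varepsilon)\,Q_p(\Delta_{\rm iid})+C\varepsilon^{-3}\ell^{11}\frac Lm .$$

Up to logarithms, the additive term is the square of the standard bound $\sqrt{L/m}$. The proof applies to any $A$ as in Theorem 1, with $R$ in place of $L/m$. In that generality $\kappa$ is optimal: take a scalar harmonic of degree four, full blocks, and $m\to\infty$.

The comparison carries over to the risk.

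**Theorem 3 (empirical risk).** *In the setting of Theorem 2, suppose that $m\ge C\ell^{11}L$. Then for every target and noise level,*
$$Q_p(\mathcal R_{\rm ort}-\mathcal R_0)\le(\kappa+\varepsilon)\,Q_p(\mathcal R_{\rm iid}-\mathcal R_0)+C\varepsilon^{-3}\ell^{11}\frac Lm\,\bar{\mathcal R}.$$

### 5.2 The size of the gain

Theorem 1 and Lemma 1 also identify the gain. The Gaussian model for $X_{\rm iid}$ has the covariance of $Z/\sqrt m$. For full blocks, the model for $X_{\rm ort}$ has the covariance of $(Z-\Pi Z)/\sqrt m$, up to a factor $1\pm3/(n+1)$.

For the risk, a closed formula emerges when the target is drawn from the prior $f\sim\mathcal N(0,\frac{\sigma^2}{\lambda N}K)$, under which exact KRR is Bayes optimal. Let $\mathcal E=\mathbb E_f[\mathcal R-\mathcal R_0]$ and
$$V=\mathbb E\|W^{1/2}(Z-\mathbb EZ)\|_F^2,\qquad \rho=\mathbb E\|W^{1/2}\,\Pi Z\|_F^2\,/\,V\in[0,1],$$
with $\rho=0$ if $V=0$.

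**Theorem 4 (exact gain).** *If $p,\varepsilon\in(0,\frac12]$ and $m\ge C\varepsilon^{-2}\ell^{11}L$, then*
$$\mathbb E\,\mathcal E=(1\pm\varepsilon)\Big(1-\theta\rho\pm\frac{3\theta(1-\rho)}{n+1}\Big)\frac{\sigma^2V}{Nm}\ \pm\ p\,\sigma^2(1+\lambda^{-2}).$$

The last term can be made polynomially small at a logarithmic cost in $m$. In high dimension, then, $m$ features in full blocks do the work of $m/(1-\rho)$ independent ones.

## 6 An Exactly Solvable Example

### 6.1 Setup and result

Take the Gaussian kernel $e^{-\|x-y\|^2/2}$ and the points $\sqrt t\,e_1,\dots,\sqrt t\,e_n$, with $t>0$ fixed. Each point may be repeated the same, polynomially bounded, number of times, so $N$ may be far larger than $m$. Let $n\to\infty$ with $\lambda n\to0$ and $m=n\lceil n^c\rceil$ for a fixed $c>0$. The effective dimension is then asymptotic to $n$.

**Proposition 1.** *Put $g(t)=2\cosh t\,(\cosh t-1)$. For full blocks and fixed $p\le\frac12$,*
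$$\sqrt{\frac mn}\,Q_p(\Delta_{\rm iid})\to\frac{2\sqrt{g(t)}}{e^t-1},\qquad \sqrt{\frac mn}\,Q_p(\Delta_{\rm ort})\to\frac{2\sqrt{g(t)-t^2}}{e^t-1}.$$

When the bandwidth equals the distance between distinct points, $t=\frac12$ and the limits are about $1.65$ and $0.60$. Independent sampling then needs $7.6$ times as many features. As $t\to0$, this factor grows like $12/(7t^2)$.

### 6.2 Discussion

The example shows that the gain in true spectral error can be arbitrarily large. Theorem 2 limits the possible loss, at leading order, to the factor $\kappa$.

Theorems 2 and 3 give a multiplicative comparison when the independent quantile dominates the additive term. In the example this holds once $m$ exceeds the effective dimension by a polylogarithmic factor. The theorems do not resolve effects of order $L/m$, so they do not decide the regime $m\asymp L$. We have not optimized the power of $\ell$.

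## 7 Conclusions

We determined the leading-order distribution of the spectral error of orthogonal random features on arbitrary data. This turns a comparison of upper bounds into a comparison of actual errors, and shows that the benefit comes from the quadratic component of the whitened features. Hadamard-based ensembles, and the effect of later training by backpropagation, are not covered by our analysis.

---

# Appendix

## 8 Proof of Theorem 1

Fix an integer $D\ge2$, to be chosen of order $\ell$, and put $k=66D^4$.

### 8.1 A sparse cubature rule

**Lemma 2.** *In every dimension $d\ge1$ there is a signed measure $\alpha$ of mass 1 and total variation at most 4, supported on unit vectors with at most $16D^4$ nonzero coordinates, with the following property. For Haar $U\in O(d)$ and every $h\in L^2(\mathbb S^{d-1})$,*
$$\Big\|\int h(Uc)\,\alpha(dc)-\mathbb Eh\Big\|_{L^2(U)}\le4\cdot2^{-D}\|h\|_2 .$$

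*Proof.* Put $j_0=4D^2$. If $d\le j_0^2$, take the uniform measure. Otherwise, let $\pi_j$ be the law of a uniform unit vector on a uniformly random set of $j$ coordinates. Thus $\pi_d$ is uniform on the sphere.

*Low degrees.* A monomial with an odd exponent has mean zero under every $\pi_j$. Consider a monomial of degree $2b\le2D$ with even exponents, involving $a\le b$ variables. Its mean under $\pi_j$ is a constant independent of $j$ times
$$\frac{j(j-1)\cdots(j-a+1)}{j(j+2)\cdots(j+2b-2)}=\frac{x^{b-a}\prod_{i=0}^{a-1}(1-ix)}{\prod_{i=0}^{b-1}(1+2ix)},\qquad x=\frac1j .$$
Let $q(x)=\prod_{i=0}^{D-1}(1+2ix)$, so that $1\le q\le2$ on $[0,1/j_0]$. For every polynomial $h$ of degree at most $2D$, the quantity $q(1/j)\int h\,d\pi_j$ is therefore a polynomial in $1/j$ of degree at most $D$.

Let $\varphi$ be any polynomial of degree at most $D$. On $[0,1/j_0]$, Markov's inequality gives $\|\varphi'\|_\infty\le2D^2j_0\|\varphi\|_\infty$. Every point of this interval lies within $j_0^{-2}$ of some $1/j$ with $j_0\le j\le j_0^2$. Hence
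$$|\varphi(1/d)|\le\|\varphi\|_\infty\le2\max_{j_0\le j\le j_0^2}|\varphi(1/j)| .$$
By Hahn–Banach there are weights $\gamma_j$, indexed by this range, with $\sum|\gamma_j|\le2$ and $\varphi(1/d)=\sum\gamma_j\varphi(1/j)$ for all such $\varphi$. Define
$$\alpha=\sum_j\gamma_j\frac{q(1/j)}{q(1/d)}\,\pi_j .$$
This measure has total variation at most 4. It integrates all polynomials of degree at most $2D$ exactly, so it has mass 1.

*High degrees.* It remains to treat $h=\sum_{a>2D}h_a$, with $h_a$ harmonic of degree $a$. For independent $c,c'\sim\pi_j$ and $t=c^\top c'$, the Funk–Hecke formula gives
$$\mathbb E_U\Big(\int h(Uc)\,\pi_j(dc)\Big)^2=\sum_a\|h_a\|_2^2\;\mathbb EP_a(t).$$
Laplace's formula states that $P_a(t)=\mathbb E_\xi(t+\mathrm i\sqrt{1-t^2}\,\xi)^a$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. The base has modulus at most 1, so $|P_a(t)|\le\mathbb E_\xi(t^2+\xi^2)^D$.

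Both $\mathbb Et^{2D}$ and $\mathbb E\xi^{2D}$ are at most $(2D-1)!!/j_0^D\le(D/j_0)^D$. For $t$, this follows by conditioning on $c'$ and on the support of $c$. Minkowski's inequality now gives $\mathbb E|P_a(t)|\le(2D/j_0)^D\le4^{-D}$. Take square roots and sum over $j$. ∎

We also need a rule for orthonormal pairs $(c,\tilde c)$. Integrate over $c$ with the rule in dimension $n$. Complete $c$ to an orthonormal basis that agrees with the standard basis off the support of $c$. Then integrate over $\tilde c\in c^\perp$ with the rule in dimension $n-1$, written in that basis. Given $Uc$, the images of the other basis vectors form a Haar basis of $(Uc)^\perp$, so Lemma 2 applies to both integrations.

The resulting measure $\alpha_2$ has mass 1 and total variation at most 16. Each of its pairs occupies at most $32D^4$ coordinates, and
$$\Big\|\int h(Uc,U\tilde c)\,d\alpha_2-\mathbb Eh(Ue_1,Ue_2)\Big\|_{L^2(U)}\le20\cdot2^{-D}\|h\|_2.\tag{2}$$
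Summing over coordinates extends (2) to functions with values in a Euclidean space.

### 8.2 Decoupling by local moves

Fix a block with Haar matrix $U$, and attach radii to all $n$ columns. A *move on* $J\subset\{1,\dots,n\}$ replaces $U$ by $UO$, where $O$ is a fixed orthogonal matrix equal to the identity outside $J$, and redraws the radii indexed by $J$. A move preserves the law of the ensemble and changes at most $|J|$ summands. We mark quantities after a move with a prime.

**Lemma 3.** *Let $a,\tilde a$ be orthonormal vectors supported on $J$. Let $h$ be a function of $Ua$, $U\tilde a$, the radii indexed by $J$, and auxiliary independent randomness. Let $\Psi$ be a function of the ensemble and of an independent matrix $G$. Suppose both are square integrable, with values in the same Euclidean space. Then*
$$\langle\mathbb Eh,\mathbb E\Psi\rangle=\int\mathbb E\langle h,\Psi'\rangle\,d\tilde\alpha\ \pm\ 20\cdot2^{-D}\|h\|_2\|\Psi\|_2 .$$
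*Here $\tilde\alpha$ is a signed measure, depending only on $J,a,\tilde a$, on moves of at most $|J|+32D^4$ coordinates that include $J$. It has mass 1 and total variation at most 16.*

*Proof.* For each pair $(c,\tilde c)$ of the rule $\alpha_2$, let $J'$ be the union of $J$ and the supports of $c$ and $\tilde c$. Choose a move on $J'$ with $Oc=a$ and $O\tilde c=\tilde a$. A product of at most two reflections does this measurably. Let $\tilde\alpha$ be the image of $\alpha_2$.

Since $\Psi'$ uses fresh radii on $J$, we may replace $h$ by its average $\bar h(Ua,U\tilde a)$ over its other arguments. Now $(Ua,U\tilde a)=(U'c,U'\tilde c)$, and the moved ensemble has the original law. Hence
$$\mathbb E\langle h,\Psi'\rangle=\mathbb E\langle\bar h(Uc,U\tilde c),\Psi\rangle .$$
Integrate, and apply (2) and Cauchy–Schwarz. ∎

### 8.3 A smooth test function

For symmetric $Y$, put
$$\Phi(Y)=\frac{e^Y}{1+\operatorname{tr}e^Y},\qquad F(Y)=\operatorname{tr}\Phi(Y)\in(0,1).$$

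**Lemma 4.** *Let $kR\le1/32$. Let $B_1,\dots,B_q$ be symmetric matrices of norm at most $R$. Put $T=\sum B_j^2$ and $\Gamma=\sum c_jB_j$, where $|c_j|\le1$.*

*(i) If $q\le4k$ and $0\preceq T_0\preceq T$, then*
$$|\operatorname{tr}[(\Phi(Y+\Gamma)-\Phi(Y))T_0]|\le16kR\operatorname{tr}[\Phi(Y)T].$$

*(ii) If $q\le2k$ and $B,\tilde B$ are symmetric of norm at most $R$, then*
$$\big|(\nabla^2F(Y+\Gamma)-\nabla^2F(Y))[B,\tilde B]\big|\le CR\operatorname{tr}\big[\Phi(Y)(kB^2+k\tilde B^2+T)\big].$$

*Proof.* (i) The derivative of $\operatorname{tr}[e^YT_0]$ in direction $\Gamma$ is
$$\langle\Gamma,T_0\rangle_Y=\int_0^1\operatorname{tr}[e^{xY}\Gamma e^{(1-x)Y}T_0]\,dx .$$
This form is an inner product. It satisfies $\langle B,B\rangle_Y\le\operatorname{tr}[e^YB^2]$, because the logarithmic mean is at most the arithmetic mean. Since $\Gamma^2\preceq qT$ and $T_0^2\preceq qR^2T$, the derivative has absolute value at most $qR\operatorname{tr}[e^YT]$. The logarithmic derivative of $1+\operatorname{tr}e^Y$ has absolute value at most $qR$. Therefore
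$$\Big|\frac d{dx}\operatorname{tr}[\Phi(Y+x\Gamma)T_0]\Big|\le8kR\operatorname{tr}[\Phi(Y+x\Gamma)T].$$
Taking $T_0=T$ shows that the trace on the right at most doubles on $[0,1]$. Integration proves (i).

(ii) Let $z(x)=\operatorname{tr}e^{Y+xB}$. By Stahl's theorem (Stahl, 2013), $z(x)=\int e^{xy}\,\omega(dy)$ for a positive measure $\omega$ on $[-\|B\|,\|B\|]$. At $x=0$ we thus have
$$|z'|\le\|B\|z,\qquad z'^2\le zz'',\qquad|z'''|\le\|B\|z'',\qquad z''=\langle B,B\rangle_Y\le\operatorname{tr}[e^YB^2].$$
Differentiating $F=1-(1+z)^{-1}$ gives
$$|\nabla^2F(Y)[B,B]|\le3\|B\|^2,\qquad|\nabla^3F(Y)[B,B,B]|\le13\|B\|\operatorname{tr}[\Phi(Y)B^2].\tag{3}$$
By polarization, $|\nabla^3F(Y)[M_1,M_2,M_3]|\le CR\operatorname{tr}[\Phi(Y)\sum M_j^2]$ whenever all $\|M_j\|\le R$.

Apply this at $Y+x\Gamma$ to $B$, $\tilde B$ and $\Gamma/(2k)$, and integrate over $x$. Then use (i) to replace $\Phi(Y+x\Gamma)$ by $\Phi(Y)$, after adding $k$ copies each of $B$ and $\tilde B$ to the list, with coefficient zero. ∎

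### 8.4 Interpolation

**Lemma 5.** *There is an absolute $c_0>0$ such that, if $k^2R\le c_0$, then*
$$\mathbb EF(H+S)\le e^{Ck^2Rv^2}\big(\mathbb EF(H+G)+C\zeta\big),\qquad\zeta=km^2N^22^{-D}.$$
*The same holds with $S$ and $G$ exchanged.*

*Proof.* Take $G$ independent of the ensemble. For $t\in(0,1)$, put
$$Y=H+\sqrt t\,S+\sqrt{1-t}\,G,\qquad A_i=A(w_i),\qquad\Theta=\max_i\mathbb E\operatorname{tr}[\Phi(Y)A_i^2].$$
Every move below involves at most $2+64D^4\le k$ coordinates. To bound the errors in Lemma 3, we use Frobenius norms: $\|A_i\|_F\le\sqrt N$, both $\Phi$ and $\nabla F$ have norm at most 1, and $\nabla^2F$ has norm at most $3N$ by (3).

*Step 1: the size of a move.* For a given move, let $T=T_{\rm old}+T_{\rm new}$ be the sum of the squares of the affected summands before and after it. Moves preserve the law, so both $\mathbb E\operatorname{tr}[\Phi(Y)T_{\rm old}]$ and $\mathbb E\operatorname{tr}[\Phi(Y')T_{\rm new}]$ are at most $k\Theta$. By Lemma 4(i), replacing $Y'$ by $Y$ in the second costs at most $\frac12\mathbb E\operatorname{tr}[\Phi(Y)T]$. Hence
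$$\mathbb E\operatorname{tr}[\Phi(Y)T]\le4k\Theta.\tag{4}$$

*Step 2: a bound on $\Theta$.* Fix $i$. Let $\tilde\alpha$ be the measure of Lemma 3 for the set $J$ consisting of the coordinate of $w_i$ and one other coordinate. Apply that lemma with $h=A_i^2$ and $\Psi=\Phi(Y)$. Then use Lemma 4(i) and (4) to replace $Y'$ by $Y$:
$$\mathbb E\operatorname{tr}[\Phi(Y)A_i^2]\le\frac{v^2}m\mathbb EF(Y)+Ck^2R\,\Theta+CN2^{-D}.$$
For small $c_0$, it follows that
$$\Theta\le\frac{2v^2}m\mathbb EF(Y)+CN2^{-D}.\tag{5}$$

*Step 3: integration by parts.* Apply Lemma 3 with $h=A_i$, which has mean zero, and $\Psi=\nabla F(Y)$. Since $\tilde\alpha$ has mass 1,
$$\mathbb E\nabla F(Y)[A_i]=\int\mathbb E(\nabla F(Y)-\nabla F(Y'))[A_i]\,d\tilde\alpha\pm CN2^{-D}.$$
For each move, $S-S'$ is a sum of at most $2k$ terms $\pm B$, where $B$ is an old or a new summand. By (4),
$$\sum_B\mathbb E\operatorname{tr}\big[\Phi(Y)(kA_i^2+kB^2+T)\big]\le Ck^2\Theta.\tag{6}$$
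Write the difference of gradients as an integral of Hessians along the segment from $Y'$ to $Y$. Lemma 4(ii) and (6) give
$$\frac1{\sqrt t}\mathbb E\nabla F(Y)[A_i]=\int\mathbb E\nabla^2F(Y)[A_i,S-S']\,d\tilde\alpha\pm C\Big(k^2R\Theta+\frac{N2^{-D}}{\sqrt t}\Big).\tag{7}$$

*Step 4: decoupling the Hessian.* Fix a move in (7) and one of its terms $B$. The directions used by $A_i$ and $B$ lie in the span of $Ua$ and $U\tilde a$, for an orthonormal pair supported on the coordinates of that move. Regard the redrawn radii as auxiliary randomness. Lemma 3 then applies to $h=A_i\otimes B$ and $\Psi=\nabla^2F(Y)$.

Up to $CN^22^{-D}$, it expresses $\langle\mathbb E\nabla^2F(Y),\mathbb E[A_i\otimes B]\rangle$ as a signed average of $\mathbb E\nabla^2F(Y'')[A_i,B]$. Here $Y''$ comes from another move of the original ensemble. Replace $Y''$ by $Y$ using Lemma 4(ii). Since (4) holds for these moves too, the errors sum as in (6). The integral in (7) therefore equals
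$$\Big\langle\mathbb E\nabla^2F(Y),\int\mathbb E[A_i\otimes(S-S')]\,d\tilde\alpha\Big\rangle\pm C\big(k^2R\Theta+kN^22^{-D}\big).$$
Finally, apply Lemma 3 to each entry of $A_i$ and each entry of $S$. It shows that $\int\mathbb E[A_i\otimes S']\,d\tilde\alpha$ has Frobenius norm at most $CmN2^{-D}$. Summing over $i$ and using (5), we obtain
$$\frac1{\sqrt t}\mathbb E\nabla F(Y)[S]=\big\langle\mathbb E\nabla^2F(Y),\mathbb E[S\otimes S]\big\rangle\pm C\Big(k^2Rv^2\,\mathbb EF(Y)+\frac\zeta{\sqrt t}\Big).$$

*Step 5: conclusion.* By Gaussian integration by parts, the inner product above equals $(1-t)^{-1/2}\mathbb E\nabla F(Y)[G]$. Thus
$$\Big|\frac d{dt}\mathbb EF(Y)\Big|\le Ck^2Rv^2\,\mathbb EF(Y)+\frac{C\zeta}{\sqrt t}.$$
Grönwall's inequality, applied in each direction, proves the lemma. ∎

### 8.5 From the test function to quantiles

We may assume $R>0$ and $\varepsilon\le1/10$. For a large absolute constant $C_1$, choose
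$$D=\lceil C_1\ell\rceil,\qquad\beta^{-1}=C_1\big(k^2R+(k^2Rv^2/\varepsilon)^{1/3}\big),\qquad\eta=2\beta^{-1}\log\frac{8N}{\varepsilon p}.$$
Fix $a\in\mathbb R$. Apply Lemma 5 with $\beta A$ in place of $A$, and $\beta(H-(a+\eta/2)I)$ in place of $H$. The test function is at least $1-\varepsilon p/8$ when the unscaled largest eigenvalue exceeds $a+\eta$. It is at most $\varepsilon p/8$ when that eigenvalue is at most $a$.

Write $\xi_S=\lambda_{\max}(H+S)$ and $\xi_G=\lambda_{\max}(H+G)$. We get
$$\mathbb P[\xi_S>a+\eta]\le(1+\varepsilon)\,\mathbb P[\xi_G>a]+\varepsilon p,$$
and the same with $S$ and $G$ exchanged. Consequently,
$$Q_{(1+2\varepsilon)p}(\xi_G)-\eta\le Q_p(\xi_S)\le Q_{(1-2\varepsilon)p}(\xi_G)+\eta .$$

As a function of a standard Gaussian vector, $\xi_G$ has Lipschitz constant at most $\sup_{\|x\|=1}(\operatorname{Var}x^\top Gx)^{1/2}\le\sqrt2\,v$. Let $z_p$ be the upper $p$-quantile of $\mathcal N(0,1)$. Gaussian isoperimetry (Borell, 1975) bounds the gap between the two outer quantiles by
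$$\sqrt2\,v\,(z_{(1-2\varepsilon)p}-z_{(1+2\varepsilon)p})\le C\varepsilon v .$$
The last step holds because $dz_p/d\log p$ is bounded for $p\le0.6$.

Since $k\le C\ell^4$, we also have
$$\eta\le C\big(\ell^9R+(\ell^{11}Rv^2/\varepsilon)^{1/3}\big)\le C\big(\varepsilon v+\varepsilon^{-3}\ell^{11}R\big).$$
Dividing $\varepsilon$ by an absolute constant completes the proof of Theorem 1. ∎

## 9 Proof of Theorem 2

Take $A=(Z-\mathbb EZ)/m$. Since $0\preceq Z\preceq LI$ and $\mathbb EZ\preceq I$, we may take $R=L/m$, and $v^2\le L/m$.

By Lemma 1, the covariance of $G_{\rm ort}$ is at most $\kappa^2$ times that of $G_{\rm iid}$. Anderson's inequality (Anderson, 1955) states that increasing the covariance of a centered Gaussian vector stochastically increases each of its norms. Hence
$$Q_p(\|G_{\rm ort}\|)\le\kappa q,\qquad q:=Q_p(\|G_{\rm iid}\|).$$

Choose a unit vector $x$ with $\mathbb E\|G_{\rm iid}x\|^2=v^2$. The fourth moment is at most $3v^4$, so Paley–Zygmund gives $\mathbb P[\|G_{\rm iid}x\|>v/4]\ge(15/16)^2/3>1/4$. Thus $v\le4q$.

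Put $E=C\varepsilon^{-3}\ell^{11}R$. Applying Theorem 1 to both ensembles gives
$$Q_p(\Delta_{\rm ort})\le(\kappa+4\varepsilon)q+E,\qquad Q_p(\Delta_{\rm iid})\ge(1-4\varepsilon)q-E .$$
Divide $\varepsilon$ by a constant and eliminate $q$. ∎

## 10 Proof of Theorem 3

Put $\tilde X=X(I+X)^{-1}$, so that $\widehat W=W-W^{1/2}\tilde XW^{1/2}$. Expanding the risk gives
$$\mathcal R-\mathcal R_0=\psi(\tilde X)+\tfrac1N\|W^{1/2}\tilde XW^{1/2}f\|^2+\tfrac{\sigma^2}N\|W^{1/2}\tilde XW^{1/2}\|_F^2,$$
where
$$\psi(M)=\tfrac2N\big(\sigma^2\operatorname{tr}[(I-W)WM]-f^\top W^{3/2}MW^{1/2}f\big).$$
This functional is linear, and $|\psi(M)|\le2\bar{\mathcal R}\|M\|$.

Let $E_0=\ell^{11}L/m$. Apply (1) to $X$, and also to the symmetric dilation $\begin{pmatrix}0&\mathrm{vec}(X)^\top\\ \mathrm{vec}(X)&0\end{pmatrix}$, whose norm is $\|X\|_F$. For the dilation, $R\le2L/m$ and $v^2\le Ls/m$. Outside an event of probability $\varepsilon p$, we obtain
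$$\Delta^2\le CE_0\le\tfrac14,\qquad\|X\|_F^2\le C(s+1)E_0 .$$
Then $\|\tilde X-X\|\le2\Delta^2$ and $\tilde X^2\preceq4X^2$, so
$$\mathcal R-\mathcal R_0=\psi(X)\pm CE_0\bar{\mathcal R}.$$

The variable $\psi(X)$ is a scalar sum whose terms are bounded by $2\bar{\mathcal R}L/m$. Let $v_{\rm ort}$ and $v_{\rm iid}$ be its standard deviations under the two ensembles. Theorem 1 at levels $(1\pm\varepsilon)p$ gives, for either ensemble $*$,
$$Q_p(\mathcal R_*-\mathcal R_0)=z_pv_*\pm C\big(\varepsilon v_{\rm iid}+\varepsilon^{-3}E_0\bar{\mathcal R}\big).$$
By Lemma 1, $v_{\rm ort}\le\kappa v_{\rm iid}$. Also $z_p\ge z_{1/4}>\frac12$. We conclude as in Section 9. ∎

## 11 Proof of Theorem 4

Under the prior, $(I-W)y$ is the posterior mean of $f$, and $W^{1/2}y\sim\mathcal N(0,\sigma^2I)$. The excess risk is the mean squared distance to the posterior mean, so
$$\mathcal E=\tfrac{\sigma^2}N\operatorname{tr}[W\tilde X^2].$$

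By (1), $\Delta\le\varepsilon/4$ with probability at least $1-p$. On that event, $\operatorname{tr}[W\tilde X^2]=(1\pm\varepsilon)\operatorname{tr}[WX^2]$.

We always have $\|X\|\le1/\lambda$ and $I+X\succeq W\succeq\frac\lambda{1+\lambda}I$. Both traces therefore lie in $[0,N(1+\lambda^{-2})]$, and
$$\mathbb E\,\mathcal E=(1\pm\varepsilon)\tfrac{\sigma^2}N\,\mathbb E\|W^{1/2}X\|_F^2\pm p\sigma^2(1+\lambda^{-2}).$$
Apply Lemma 1 to each entry of $W^{1/2}Z$ and sum. ∎

## 12 Proof of Proposition 1

Repeating all points equally often does not change $\Delta$, so take $N=n$. Put $\omega=e^{-t}$, $a=\sinh t$ and $b=\cosh t-1$. Then $K_\lambda=\gamma I+\omega\mathbf1\mathbf1^\top$, with $\gamma\to1-\omega=\omega(a+b)$. Since $L=O(n)$, the error in Theorem 1 is $o(\sqrt{n/m})$ if $\varepsilon\to0$ slowly. It suffices to study the Gaussian models, which we multiply by $\sqrt m$.

*Independent features.* Put $c_i=\cos(\sqrt t\,w^\top e_i)-\sqrt\omega$ and $s_i=\sin(\sqrt t\,w^\top e_i)$. These variables are centered and uncorrelated, with variances $\omega b$ and $\omega a$. The matrix $K_w-K$ has zero diagonal, and its other entries are
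$$\sqrt\omega\,(c_i+c_j)+(c_ic_j+s_is_j).$$
Up to a diagonal matrix of norm $O_{\mathbb P}(\sqrt{\log n})$, its Gaussian model is $\sqrt\omega(\mathbf1\xi^\top+\xi\mathbf1^\top)+M$. Here $M$ is symmetric with zero diagonal. The coordinates of $\xi$ and the upper entries of $M$ are all independent, with respective variances
$$v_1=\omega b,\qquad v_2=\omega^2(a^2+b^2).$$

Let $P$ be the projection onto $\mathbf1^\perp$. Conjugating by $K_\lambda^{-1/2}$ gives, up to $o_{\mathbb P}(\sqrt n)$, the following matrix on $\mathbb R\mathbf1\oplus\mathbf1^\perp$:
$$\begin{pmatrix}0&\gamma^{-1/2}(P\xi)^\top\\ \gamma^{-1/2}P\xi&\gamma^{-1}PMP\end{pmatrix}.$$
Since $b<a$, we have $\gamma v_1\le v_2$ for large $n$. The matrix is then a compression of an $(n+1)\times(n+1)$ symmetric Gaussian matrix whose upper entries are independent with variances at most $v_2/\gamma^2$. Anderson's inequality and the classical limit for the norm of a Wigner matrix bound its norm by $(2+o_{\mathbb P}(1))\sqrt{nv_2}/\gamma$. The block $PMP$ gives the matching lower bound, by interlacing and the semicircle law. As $a^2+b^2=g(t)$ and $a+b=e^t-1$, the first limit follows.

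*Full blocks.* By Lemma 1 and Anderson's inequality, we may use the Gaussian model of $Z-\Pi Z$. We first replace $\Pi$ by the projection onto the second Hermite chaos.

Multiplication by $\|w\|^2/\sqrt{n(n+2)}$ maps the range of $\Pi$ isometrically onto $\{w^\top Bw:\operatorname{tr}B=0\}$. It moves unit vectors by $O(n^{-1/2})$, so the projections onto these two spaces differ by $O(n^{-1/2})$. The corresponding Gaussian models can thus be coupled so that their difference has covariance at most $C/n$ times that of the independent model. This difference is negligible, by Anderson's inequality.

The remaining direction of the second chaos is $(\|w\|^2-n)/\sqrt{2n}$. The coefficient of $K_w$ along it is $O(n^{-1/2})(\mathbf1\mathbf1^\top-I)$, which is also negligible after conjugation.

Removing the second chaos preserves the structure of the model and changes the variances to
$$v_1=\omega(b-t^2/2),\qquad v_2=\omega^2(a^2+b^2-t^2).$$
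The inequality $e^{-t}\le1-t+t^2/2$ gives $b-t^2/2\le a-t$. Hence
$$(a+b)(b-t^2/2)\le a(a-t)+b^2<a^2-t^2+b^2 .$$
So again $\gamma v_1\le v_2$ for large $n$, and the preceding argument gives the second limit. ∎
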